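# The Optimal Communication Complexity of Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated LoRA optimizes a factorized objective that is not globally smooth, even when every client loss is smooth in the weights. Without a bound on the factors, the recent method FedStabLoRA finds an $\epsilon$-stationary point in $O(N^3M^{-2}\epsilon^{-4})$ rounds when $M$ of $N$ clients participate per round. The accompanying lower bound applies only to FedAvg(LoRA). We determine the optimal number of rounds. For smoothness $L$, gradient heterogeneity $\zeta>0$, initial gap $\Delta$, fixed rank and small $\epsilon$, it is

$$\Theta\left(\frac{L\Delta^3}{\epsilon^4}\left(1+\frac{\min\{\sqrt N,\ \zeta\Delta/\epsilon^2\}}{M}\right)\right),$$

uniformly over $N\ge2$ and $M$, with no logarithmic gap. The output is required not to be much worse than the initialization, since the zero factors are always stationary. The upper bound is attained by **FedTrackLoRA**, which needs no additional assumption. The lower bound holds for every randomized protocol, even with unlimited local computation, adaptive client selection and arbitrary messages of polynomial length. If the differences between client losses have smoothness $\delta\le L$, local steps replace $L$ by $\delta$, and this is also optimal.

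## 1 Introduction

LoRA (Hu et al., 2022) writes a weight update as $X=BA$ and trains the two low-rank factors. This suits federated fine-tuning because only the factors need to be exchanged. It complicates the analysis, because the curvature of $F(BA)$ grows with the factor norms.

Anonymous (2027) analyzed federated LoRA without assuming bounded factors. They proved that FedAvg(LoRA) with several local steps has round complexity $\Theta(\epsilon^{-6})$. Their method FedStabLoRA needs $O(\epsilon^{-4})$ rounds under full participation, with a constant depending on the smallest client weight, and $O(N^3M^{-2}\epsilon^{-4})$ rounds under partial participation (their Theorems 5.1 and 5.2). Both guarantees deteriorate as the population grows, and their lower bound does not constrain other algorithms. This paper asks: *how many rounds does federated LoRA require when any algorithm may be used?*

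**Contributions.**

- **Lower bound for all protocols.** We prove the lower bound stated in the abstract (Theorem 4.1). Each client may know its entire loss function and send any function of it. The output may use any factorization, however unbalanced.
- **FedTrackLoRA.** We replace the factor $N^3/M^2$ by at most $1+\sqrt N/M$ (Theorem 5.1). The gain is of order at least $N$ for every $M$, and of order $N^{5/2}$ for $M=1$. Our bound also stays finite as $N\to\infty$.
- **Optimal complexity.** The bounds match in $\epsilon,N,M,\Delta,\zeta$ and the smoothness constant (Corollary 5.2). Thus $\sqrt N$ clients per round are as good as all $N$, up to a constant. For fixed $M$ and $N\gtrsim\epsilon^{-4}$, every protocol needs $\Omega(\epsilon^{-6})$ rounds.

## 2 Related Work

**LoRA convergence theory.** Mu & Klabjan (2025) analyzed LoRA gradient descent under weight-space smoothness. Wang et al. (2026) improved its complexity to $O(\epsilon^{-4})$ and proved $O(\epsilon^{-6})$ for a stochastic method, LoRA-STORM. We use their device of normalizing steps to control factor norms. The stateless case $M=K=1$ of our upper bound is essentially their result. FedPA-LoRA (Jeon et al., 2026) and CFLoRA (Ma et al., 2026) change the aggregation rule and give upper bounds for the resulting methods.

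**Federated variance reduction.** Client corrections go back to SCAFFOLD (Karimireddy et al., 2020). Our estimator is of the STORM and ZeroSARAH type (Cutkosky & Orabona, 2019; Li et al., 2021). Oko et al. (2022) and Jiang et al. (2025) develop versions that exploit client similarity. Running corrected local steps on one client follows Murata & Suzuki (2021) and Patel et al. (2022). These analyses assume global smoothness or similarity in the optimized variables, and both fail for LoRA factors.

**Optimization lower bounds.** Our hard function is a chain in the spirit of Carmon et al. (2020). We concentrate its variation across clients near the current link, as Arjevani et al. (2023) do with oracle noise. Patel et al. (2022) prove federated lower bounds for zero-respecting algorithms. Peng et al. (2026) obtain the factor $\sqrt N$ for individually smooth finite sums in the gradient-oracle model, and our trade-off between chain length and the cost of a link is the same as theirs. These results restrict access to the losses and do not concern factor-space stationarity.

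**Communication complexity.** Our pointer lemma adapts the many-tree round elimination of Viola & Wigderson (2009), with pointers shared as in Shamir (1979). Babichenko et al. (2019) prove communication lower bounds for discrete local search on a sum of private functions.

## 3 Problem Setup

**Federated LoRA.** Client $i\in[N]$ holds $F_i:\mathbb R^{m\times n}\to\mathbb R$, and $F=\frac1N\sum_iF_i$. For $V=[B;A^\top]\in\mathbb R^{(m+n)\times r}$, let $J_i(V)=F_i(BA)$ and $J(V)=F(BA)$. With $G=\nabla F(BA)$,

$$\nabla_BJ=GA^\top,\qquad \nabla_AJ=B^\top G.$$

Norms are Euclidean or Frobenius, except that Hessians carry the operator norm. The letter $C$ denotes universal constants. The assumptions are those of Anonymous (2027).

**Assumption 3.1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.2.** $F\ge F_\star$, and the initialization satisfies $J(V^0)-F_\star\le\Delta$.

**Assumption 3.3.** $\frac1N\sum_i\|\nabla F_i(X)-\nabla F(X)\|^2\le\zeta^2$ for all $X$.

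Let $\delta_i$ be the Lipschitz constant of $\nabla F_i-\nabla F$, and let $\delta\le2L$ satisfy $\frac1N\sum_i\delta_i^2\le\delta^2$. This adds no assumption, because $\delta=2L$ is always valid. Define

$$\kappa:=1+\frac{\min\{\sqrt N,\ \zeta\Delta/\epsilon^2\}}{M}.$$

**Solutions.** Since $\nabla J(0)=0$, a lower bound for all algorithms needs some condition on the loss. We call $V$ an *$\epsilon$-solution* if

$$\|\nabla J(V)\|\le\epsilon\qquad\text{and}\qquad J(V)\le J(V^0)+\Delta/5.$$

The second condition is weaker than descent. FedStabLoRA meets it for small $\epsilon$, by its Lyapunov bounds.

**Protocols.** In each round of a *$\mathsf b$-bit protocol*, the server selects at most $M$ clients and sends them arbitrary messages. Each selected client replies with $\mathsf b$ bits, computed in any way from its loss and everything it has received. Randomness, memory and computation are unlimited. The server produces the output. The lower bound allows any selection rule. The upper bound uses only uniform samples of size $M$, drawn independently across rounds.

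## 4 Lower Bound for All Protocols

**Theorem 4.1 (Lower bound).** *For every rank $r$ there is $c_r>0$ with the following property. Fix $L,\zeta,\Delta>0$ and $0<\delta\le2L$, and let $\epsilon\le\epsilon_0(r,\delta,\zeta,\Delta)$. For all $N\ge2$, $M\in[N]$ and $\mathsf b\ge1$, there is a distribution over instances satisfying Assumptions 3.1–3.3 with parameter $\delta$, on which every $\mathsf b$-bit protocol using at most*

$$c_r\,\kappa\,\frac{\delta\Delta^3}{\epsilon^4}$$

*rounds has output $\widehat V$ satisfying*

$$\Pr\big[\|\nabla J(\widehat V)\|\le\epsilon\ \text{ and }\ J(\widehat V)\le J(0)-\Delta/9\big]\le\tfrac13.\tag{1}$$

*The instances have $m=n\le\mathrm{poly}(1/\epsilon)\log(N\mathsf b)$ and $J(0)-F_\star\le\Delta$. They share an initialization with $\|V^0\|^2\le C\sqrt{\Delta/\delta}$ for which every $\epsilon$-solution satisfies both conditions in (1).*

The dimension is logarithmic in $\mathsf b$, so messages may be much longer than a full weight matrix or Hessian. Statement (1) does not involve $V^0$. It therefore also applies to a protocol that starts from $B^0=0$ and must improve on the pretrained model by $\Delta/9$.

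**Proof idea.** We hide a path in a tree and split each pointer among $P$ groups of clients. Advancing one level requires messages from about half of the groups. We encode the tree in a smooth function whose approximate stationary points reveal the end of the path. Finally, we place this function at distance $\Theta(\epsilon^{-2})$ in weight space, where a weight gradient of order $\epsilon^2$ produces a factor gradient of order $\epsilon$. Rescaling the factors can make either factor gradient arbitrarily small, so we use two copies of the function, one in a row and one in a column. Appendix B gives the proof.

## 5 FedTrackLoRA

### 5.1 Method

The server maintains an estimate $g^t$ of $\nabla J(V^t)$. Client $i$ may keep an estimate $Y_i$ of $\nabla J_i-\nabla J$, and the server keeps their mean $\bar Y$.

**Parameter selection.** Set

$$\rho=\frac{9\Delta}{\epsilon},\qquad \tau=\frac{\epsilon}{4000},\qquad \ell=\sqrt{2L\Delta}+2L\rho^2,\qquad \mu=\zeta+2\delta\rho^2,$$

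$$\nu=\min\{\sqrt N,\zeta\rho/\tau\},\qquad\bar\kappa=1+\nu/M.$$

For $K$ local steps, let $T$ be the least positive even integer with

$$T\ge\max\left\{\frac{8\Delta(\ell/K+\bar\kappa\mu)}{\epsilon\tau},\ \frac{\zeta^2\|V^0\|^2}{\tau^2}\right\},\qquad\text{and set } s=\frac{8\Delta}{\epsilon T}.\tag{2}$$

If $\nu=\sqrt N$, use the *stateful* mode with $\beta=M/(8N)$. Otherwise use the *stateless* mode with $\beta=M/\max\{M,\nu^2\}$, in which every $Y_i$ stays zero.

**Algorithm 1 (FedTrackLoRA).** Set all $Y_i=0$. For $\lceil1/\beta\rceil$ rounds, collect $\nabla J_i(V^0)$ from the sampled clients, and let $g^0$ be the mean of the replies. Then repeat the following for $t=0,\dots,T-1$.

1. *Local round.* Sample $S_t$ and send $(V^t,g^t)$. In stateful mode, each $i\in S_t$ sets $Y_i\leftarrow\nabla J_i(V^t)-g^t$ and reports the change. One uniformly chosen $i_t\in S_t$ sets $U_0=V^t$ and computes, for $0\le k<K$,
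$$d_k=\nabla J_{i_t}(U_k)-\nabla J_{i_t}(V^t)+g^t,\qquad U_{k+1}=U_k-\frac sK\frac{d_k}{\|d_k\|},$$
with no move if $d_k=0$. It returns $V^{t+1}=U_K$, the value $\gamma_t=\min_{k<K}\|d_k\|$, and an iterate $\widehat U^t$ attaining this minimum.

2. *Tracking round.* Sample $S_t'$, send $(V^t,V^{t+1})$, and form
$$g^{t+1}=(1-\beta)g^t+\beta\bar Y+\frac1M\sum_{i\in S_t'}\big[\nabla J_i(V^{t+1})-(1-\beta)\nabla J_i(V^t)-\beta Y_i\big].$$

Finally, draw $\hat t$ uniformly from the $T/2$ indices with the smallest $\gamma_t$, and output $\widehat V=\widehat U^{\hat t}$.

Every message contains a constant number of factor-sized matrices.

### 5.2 Convergence under Full and Partial Participation

**Theorem 5.1 (Upper bound).** *Under Assumptions 3.1–3.3, suppose $\epsilon\|V^0\|\le\Delta$ and $\epsilon^4\le L\Delta^3$. For all $N$, $M\in[N]$ and $K\ge1$, FedTrackLoRA uses at most*

$$C\left[\Big(\frac LK+\kappa\delta\Big)\frac{\Delta^3}{\epsilon^4}+\frac{\kappa\zeta\Delta+\zeta^2\|V^0\|^2}{\epsilon^2}+1\right]\tag{3}$$

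*rounds, and*

$$\mathbb E\|\nabla J(\widehat V)\|^2\le\frac{\epsilon^2}9,\qquad \mathbb E\Big(J(\widehat V)-\min_{t\le\hat t}J(V^t)\Big)_+\le\frac\Delta{50}.\tag{4}$$

*In particular, $\widehat V$ is an $\epsilon$-solution with probability at least $3/4$.*

**Proof idea.** The total path length is at most $8\Delta/\epsilon$, so all iterates lie in the ball of radius $\rho$. On this ball, $J$ is $\ell$-smooth, while the tracking error is governed by $\bar\kappa\mu$. Each iteration can therefore move a distance of order $\epsilon/(\ell/K+\bar\kappa\mu)$. Appendix C gives the proof and shows that finite precision suffices.

### 5.3 Optimality

Fix $r$, positive $L,\zeta,\Delta$, and $\delta\in(0,2L]$. Fix also a bound on $\|V^0\|$ at least as large as the one in Theorem 4.1. Consider protocols whose message length is polynomial in $m+n$, where the polynomial may depend on all other parameters. Let $\mathcal T^\star$ be the least number of rounds in which such a protocol finds an $\epsilon$-solution with probability $2/3$ on every instance, in every dimension.

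**Corollary 5.2 (Optimal complexity).** *For all $\epsilon$ below a threshold independent of $N$ and $M$, and all $N\ge2$ and $M\in[N]$,*

$$c_r\,\kappa\,\frac{\delta\Delta^3}{\epsilon^4}\ \le\ \mathcal T^\star\ \le\ C\,\kappa\,\frac{\delta\Delta^3}{\epsilon^4}.$$

*Proof.* Take $K=\lceil L/\delta\rceil$ in (3). Since $\kappa\ge1$, the first term dominates for small $\epsilon$, uniformly in $N$ and $M$. For the lower bound, apply Theorem 4.1 with $\mathsf b$ exceeding the protocol's message length in the resulting dimension. Such a $\mathsf b$ exists because that dimension is logarithmic in $\mathsf b$. ∎

Taking $\delta=2L$ gives the class defined by Assumptions 3.1–3.3 alone, and hence the formula in the abstract.

## 6 Conclusion

We have determined the round complexity of federated LoRA under weight-space smoothness, for every participation level and all sufficiently small $\epsilon$. The results concern exact local gradients and known problem parameters, and we have not evaluated the method experimentally. The lower-bound constant depends on the rank, and the hard dimension grows as $\epsilon$ decreases. We do not settle whether either dependence can be removed.

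## A Technical Preliminaries

The first lemma is a standard estimate; compare Wang et al. (2026).

**Lemma A.1 (Smoothness on a ball).** *If $\nabla\Phi$ is $\Lambda$-Lipschitz, then the gradient of $V\mapsto\Phi(BA)$ is Lipschitz on $\{\|V\|\le\rho\}$ with constant $\|\nabla\Phi(0)\|+\frac32\Lambda\rho^2$. Its norm is at most $\|V\|\,\|\nabla\Phi(BA)\|$.*

*Proof.* The norm bound follows from the gradient formula. For $V,V'$ in the ball, with products $X,X'$, we have $\|X\|\le\rho^2/2$. The identity

$$X'-X=\tfrac12\big[(B'-B)(A'+A)+(B'+B)(A'-A)\big]$$

gives $\|X'-X\|\le\rho\|V'-V\|$. The two factor gradients differ by at most

$$\|V'\|\,\|\nabla\Phi(X')-\nabla\Phi(X)\|+\|\nabla\Phi(X)\|\,\|V'-V\|.$$

Substituting the preceding bounds proves the claim. ∎

**Lemma A.2 (Bounds valid for every factorization).** *Let $X=BA\ne0$ and $G=\nabla F(X)$. Then*

$$\|\nabla J(V)\|^2\ \ge\ 2\|GX^\top G\|\ \ge\ \frac{2\langle G,X\rangle^2}{r^2\|X\|}.$$

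*Proof.* The first inequality follows from $GX^\top G=(\nabla_BJ)(\nabla_AJ)$. The matrix $GX^\top$ has rank at most $r$ and trace $\langle G,X\rangle$. It therefore has a complex eigenvalue of modulus at least $|\langle G,X\rangle|/r$. Hence $\|GX^\top G\|\,\|X\|\ge\|(GX^\top)^2\|\ge\langle G,X\rangle^2/r^2$. ∎

## B Proof of the Lower Bound

Auxiliary notation in this appendix is independent of Section 5.

### B.1 Shared Pointer Chasing

Let $P\ge2$ be even, $H\ge2$, and $q>P$ a power of two. Let $\mathcal C\subseteq\mathbb F_q^P$ consist of the evaluations of polynomials of degree at most $P/2$ at $P$ distinct points. Distinct codewords differ in at least $P/2$ coordinates. Any assignment to $P/2$ coordinates extends to exactly $q$ codewords.

Consider the tree whose nodes at depth $k\le H$ are the words in $\mathcal C^k$. Each internal node $v$ has an independent uniform pointer $a(v)\in\mathcal C$. The *true path* starts at the root $v_0^*$ and continues by $v_k^*=v_{k-1}^*a(v_{k-1}^*)$. Player $j\in[P]$ holds the table of all coordinates $a_j(v)$.

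The players take turns writing $\mathsf b'$ bits on a public board. The board determines the next speaker and the final answer.

**Lemma B.1 (Pointer lower bound).** *A randomized protocol with at most $(H-1)P/2$ turns outputs $v_H^*$ with probability at most $2^{PH}H^2P\mathsf b'/q$.*

*Proof.* By averaging, we may fix the protocol's randomness.

**Step 1: state a bound for many trees.** Take $\mathsf m$ independent trees of depth $k+1$. A *$k$-phase scheme* has fixed sets $S_1,\dots,S_k\subset[P]$ of size $P/2$. Its $l$-th message has $\mathsf c$ bits and depends only on earlier messages and the tables of the players in $S_l$. From the messages, it guesses the last pointer on each true path. We claim that, for every integer $t\ge1$, all guesses are correct with probability at most

$$2^{k\mathsf c/t}\Big(\frac{kt+1}{q}\Big)^{\mathsf m}.\tag{5}$$

We fix $t$ and induct on $k$, for all $\mathsf m$ and $\mathsf c$. For $k=0$ there is no message, and the probability is at most $q^{-\mathsf m}$.

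**Step 2: remove the first phase.** Let $p$ be the success probability. Keep all non-root pointers and the $S_1$-coordinates of the root pointers. Complete the root pointers independently $t$ times, and run the scheme on each completion. By Jensen's inequality, all $t$ runs succeed with probability at least $p^t$. They all have the same first message.

Condition on the completed root pointers. They select some number $\mathsf m'$ of distinct subtrees. Condition also on all pointers outside these subtrees. For each fixed value of the first message, running the $t$ continuations side by side is a $(k-1)$-phase scheme for the selected subtrees, with $t\mathsf c$ bits per message. Induction and a union bound over the first message give

$$p^t\le2^{\mathsf c}\,2^{(k-1)\mathsf c}\,\mathbb E\gamma^{\mathsf m'},\qquad\gamma=\frac{(k-1)t+1}{q}.$$

Reveal the $\mathsf mt$ completed root pointers one at a time. Each repeats an earlier subtree with conditional probability at most $t/q$, and otherwise contributes a factor $\gamma$. Thus $\mathbb E\gamma^{\mathsf m'}\le(\gamma+t/q)^{\mathsf mt}$. Taking $t$-th roots proves (5).

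**Step 3: allow adaptive speakers.** Divide the turns into $H-1$ phases of $P/2$ turns. For each fixed sequence of sets, define a scheme that follows the protocol while its speakers belong to those sets and writes zeros afterwards. Every execution is reproduced by one of at most $2^{PH}$ such schemes. Apply (5) to each, with $\mathsf m=1$, $k=H-1$, $\mathsf c=P\mathsf b'/2$ and $t=H\mathsf c$. Each succeeds with probability at most $2H^2\mathsf c/q$. ∎

### B.2 A Smooth Encoding of the Tree

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\lambda$ be a positive integer dividing $H$, and put

$$\Sigma=\sqrt{P\lambda}+\sqrt{H/\lambda}.$$

**Lemma B.2 (Smooth encoding).** *There are smooth functions $f_0,\dots,f_P$ on $\mathbb R^d$, with $d\le CH^2P^2\log q$, and a decoding map from $\mathbb R^d$ to the leaves. The decoder and $f_0$ do not depend on the pointers, and $f_j$ depends only on table $j$. With $f=f_0+\frac1P\sum_{j\ge1}f_j$ and a universal $c_0>0$, the following hold.*

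*(a) Every $f_j$ vanishes for $\|y\|\ge4$ and satisfies $\|\nabla^2f_j\|\le CH\sqrt P$. For $j\ge1$, $\|\nabla f_j\|\le C\Sigma$.*

*(b) $|f|\le1$.*

*(c) Let $\|y\|<2$ and $\alpha\ge0$, with $\alpha=0$ if $\|y\|\le1$. Unless $y$ decodes to $v_H^*$, we have $\|\nabla f(y)+\alpha y\|\ge c_0$.*

*Proof.* **Step 1: embed the nodes.** Choose unit vectors $e_{v,\xi}$, indexed by internal nodes $v$ and symbols $\xi\in\mathbb F_q$, with pairwise inner products at most $1/2$. Random sign vectors and Hoeffding's inequality provide them in dimension $O(PH\log q)$. Define

$$u_{va}=P^{-1/2}(e_{v,a_1},\dots,e_{v,a_P}).$$

These are unit vectors, and distinct nodes of equal depth satisfy

$$\langle u_v,u_{v'}\rangle\le3/4.\tag{6}$$

Let $p_j(v)$ have $\sqrt P\,e_{v,a_j(v)}$ in slot $j$ and zeros elsewhere. Then $\|p_j(v)\|=\sqrt P$, and the mean of $p_j(v)$ over $j$ is $u_{va(v)}$.

Set $c_j(v)=-1$ if the $j$-th symbol of every edge leading to $v$ agrees with table $j$, and $c_j(v)=3$ otherwise. The mean $\bar c(v)$ is $-1$ on the true path. Off the path it lies in $[1,3]$, because at least half of the players detect the first wrong edge.

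**Step 2: define the functions.** Fix smooth nondecreasing scalar functions as follows.

- $\phi=0$ on $(-\infty,0.97]$, and $\phi'=1$ on $[0.98,\infty)$.
- $\vartheta=0$ on $(-\infty,0.98]$, and $\vartheta=\pi/2$ on $[0.99,\infty)$. Put $\psi=\sin^2\vartheta$.
- $\varsigma(t)=t$ on $[0,1.01]$, and $\varsigma=1.02$ on $[2,\infty)$.
- $\varpi=0$ on $[0,1]$, $\varpi'=1$ on $[1.01,3]$, and $\varpi$ is constant on $[4,\infty)$.
- $\omega=0$ on $[0,2]$, and $\omega(t)=t$ on $[3,\infty)$.

The variable $z=(z_1,\dots,z_H)$ has one block for each depth. Divide the blocks into consecutive segments of length $\lambda$. Block $k$ in segment $l$ has scale $\lambda_k=\max\{1,\lambda2^{k-l\lambda}\}$. Thus $\lambda_{k+1}\le2\lambda_k$, the last block of a segment has scale $\lambda$, and the scales in a segment sum to at most $3\lambda$. Put

$$\bar z_k=z_k/\lambda_k,\qquad s_k=\varsigma(\|\bar z_k\|)\frac{\bar z_k}{\|\bar z_k\|},\qquad t_k=\max_{v\in\mathcal C^k}\langle u_v,s_k\rangle,\qquad\chi_k=\psi(t_k),$$

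with $s_k=0$ at the origin. Let $v_k$ be a maximizer, with ties broken in a fixed order. Let $v_0$ be the root and $\chi_0=1$. For universal constants $\Gamma_1,\Gamma_2,\Gamma_3\ge1$ chosen below, define

$$I_{j,l}=\sum_{k\text{ in segment }l}\lambda_k\Big[\Gamma_1c_j(v_k)\phi(t_k)-\chi_{k-1}(1-\chi_k)\langle p_j(v_{k-1}),s_k\rangle\Big],$$

$$\pi_l=(1-\chi_{l\lambda})\prod_{l'<l}\chi_{l'\lambda},\qquad Q_j=\sum_{l=1}^{H/\lambda}\Big[\Gamma_2\lambda\,c_j(v_{l\lambda})\phi(t_{l\lambda})+\pi_lI_{j,l}\Big],$$

$$Q_0=\Gamma_3\sum_k\lambda_k\varpi(\|\bar z_k\|)+\Big(1+\sum_k\lambda_k^2\,\omega(\|\bar z_k\|)^2\Big)^{1/2}.$$

The terms containing $c_j$ reward true nodes and repel wrong ones, while those containing $p_j$ point to the next node. The weights $\pi_l$ are nonnegative and sum to at most one. Write $\bar Q=\frac1P\sum_{j\ge1}Q_j$ and $h=Q_0+\bar Q$.

By (6) and $1.02\sqrt{3.5}<1.92$, at most one node has $\langle u_v,s_k\rangle\ge0.96$. If such a node exists, $v_k$ is locally constant. Otherwise every term involving $v_k$ vanishes nearby. We may therefore freeze all labels in a neighborhood of any point, and the functions are smooth.

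**Step 3: bound the derivatives.** Each summand of $I_{j,l}$ involves at most two adjacent blocks. Its first two derivatives are $O(\sqrt P)$, because $1\le\lambda_k\le2\lambda_{k-1}$. Hence

$$|I_{j,l}|\le C\sqrt P\lambda,\qquad\|\nabla I_{j,l}\|\le C\sqrt{P\lambda},\qquad\|\nabla^2I_{j,l}\|\le C\sqrt P.$$

To control the weights, differentiate along a unit direction $\xi$. The angles $\vartheta_l=\vartheta(t_{l\lambda})$ satisfy $|\dot\vartheta_l|\le C\|\xi_{l\lambda}\|/\lambda$ and $|\ddot\vartheta_l|\le C\|\xi_{l\lambda}\|^2/\lambda^2$. Consider the unit vector

$$\Psi=\bigotimes_l(\cos\vartheta_l,\sin\vartheta_l).$$

The vectors obtained by rotating any subset of its factors through a right angle are orthonormal. Expanding in this basis gives

$$\|\dot\Psi\|^2=\sum_l\dot\vartheta_l^2\le\frac C{\lambda^2},\qquad\|\ddot\Psi\|\le\sum_l|\ddot\vartheta_l|+3\sum_l\dot\vartheta_l^2\le\frac C{\lambda^2}.$$

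Now $\pi_l$ is the squared norm of those coordinates of $\Psi$ whose first cosine occurs in position $l$. These coordinate sets are disjoint. By Cauchy–Schwarz,

$$\sum_l|\dot\pi_l|\le2\|\dot\Psi\|\le\frac C\lambda,\qquad\sum_l|\ddot\pi_l|\le2\|\dot\Psi\|^2+2\|\ddot\Psi\|\le\frac C{\lambda^2}.$$

The terms containing $\Gamma_2$ act on $H/\lambda$ separate blocks and have bounded derivatives. For $j\ge1$, the product rule therefore gives

$$|Q_j|\le C(H+\sqrt P\lambda),\qquad\|\nabla Q_j\|\le C\Sigma,\qquad\|\nabla^2Q_j\|\le C\sqrt P.\tag{7}$$

Since the mean of the $p_j(v)$ is a unit vector, $|\bar Q|\le CH$. The map $w\mapsto\sqrt{1+\|w\|^2}$ has first and second derivatives bounded by one, so

$$|Q_0|\le C(H+\|z\|),\qquad\|\nabla Q_0\|\le C\sqrt H,\qquad\|\nabla^2Q_0\|\le C.\tag{8}$$

**Step 4: choose the constants.** Set $\Gamma_1=1+4\sup\psi'$, and write $w_k=\lambda_k^{-1}\partial\bar Q/\partial s_k$. The mean of $I_{j,l}$ over $j$ is $O(\lambda)$, and its derivative in $s_k$ is $O(\lambda_k)$. Moreover $\sum_l|\partial\pi_l/\partial\chi_k|\le2$. Consequently, for a constant $C'$ independent of $\Gamma_2$,

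$$\big\|w_k-\mathbf 1_{\{\lambda\mid k\}}\Gamma_2\bar c(v_k)\phi'(t_k)u_{v_k}\big\|\le C'.\tag{9}$$

Set $\Gamma_2=8(C'+1)$. By (9), the block gradients of $\bar Q$ are universally bounded. Choose $\Gamma_3$ so that $\|\nabla_{z_k}\bar Q\|\le\Gamma_3-1$ always.

**Step 5: exclude large blocks.** We claim that

$$\max_k\|\bar z_k\|\ge1.01\quad\Longrightarrow\quad\|\nabla h(z)+\alpha z\|\ge\tfrac12\ \text{ for all }\alpha\ge0.\tag{10}$$

If some $\|\bar z_k\|$ lies in $[1.01,3]$, the radial component in that block is at least $1$, by the choice of $\Gamma_3$.

Otherwise, let $z_{\mathcal O}$ retain the blocks with $\|\bar z_k\|>3$ and set the others to zero. In the direction $z_{\mathcal O}/\|z_{\mathcal O}\|$, the function $\bar Q$ is constant and the $\varpi$ terms are nondecreasing. The square root has derivative $\|z_{\mathcal O}\|/\sqrt{1+\|z_{\mathcal O}\|^2}\ge1/2$, and $\alpha z$ contributes nonnegatively. This proves (10). Its hypothesis holds whenever $\|z\|\ge4H$, because $\sum_k\lambda_k\le3H$.

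**Step 6: find a block with a large gradient.** Suppose that all $\|\bar z_k\|<1.01$ and that $v_H\ne v_H^*$. We show $\|\nabla h\|\ge1/8$. In this region,

$$\nabla_{z_k}h=w_k+\alpha_ks_k,\qquad\alpha_k\ge0,\qquad\alpha_k=0\text{ if }\|s_k\|\le1.$$

Call block $k$ *unfinished* if $\langle u^*,s_k\rangle<0.99$, where $u^*=u_{v_k^*}$. For an unfinished block and $b,b'\ge0$,

$$\|-bu^*+\alpha_ks_k\|\ge b/8,\tag{11}$$

$$\|b'u_{v_k}-bu^*+\alpha_ks_k\|\ge(b+b')/8\quad\text{if }v_k\ne v_k^*.\tag{12}$$

For (11), either $\alpha_k=0$, or $\|s_k\|>1$ and the cosine between $s_k$ and $u^*$ is below $0.99$. In the latter case the norm is at least $b\sqrt{1-0.99^2}\ge b/8$. For (12), take the inner product with $u_{v_k}-u^*$, which has norm at most $2$. Then use (6) and the maximality of $v_k$.

Block $H$ is unfinished. Let $l$ be the first segment whose last block is unfinished.

*Case 1: $\chi_{l\lambda}>0$.* For $k=l\lambda$ we have $\phi'(t_k)=1$. Combining (9) with (11) or (12) gives $\|\nabla_{z_k}h\|\ge\Gamma_2/8-C'=1$.

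*Case 2: $\chi_{l\lambda}=0$.* Then $\pi_l=1$ and all other weights vanish. Let $k$ be the first unfinished block in segment $l$. We have $\chi_{k-1}=1$ and $v_{k-1}=v_{k-1}^*$. The weights have zero derivative in $s_k$, since $\psi'=0$ wherever $\psi=0$. Differentiating gives

$$w_k=\Lambda u_{v_k}-(1-\chi_k)u^*,\qquad\Lambda=\Gamma\bar c(v_k)\phi'(t_k)+\psi'(t_k)E,$$

where $\Gamma\in\{\Gamma_1,\Gamma_1+\Gamma_2\}$. The scalar $E$ comes from the pointer terms with indices $k$ and $k+1$, and $|E|\le1.02(1+2)<4$.

If $\chi_k=0$, then $\Lambda$ is zero or has the sign of $\bar c(v_k)$. If $\chi_k>0$, then $\phi'(t_k)=1$, so $\Lambda$ has that sign and $|\Lambda|\ge1$. In both situations $|\Lambda|+1-\chi_k\ge1$. Inequality (11) or (12) gives $\|\nabla_{z_k}h\|\ge1/8$.

**Step 7: normalize.** For $0\le j\le P$, define

$$f_j(y)=\frac{1-\theta(\|y\|/2)}{C_0H}\,Q_j(4Hy),$$

where the universal constant $C_0$ is large enough for (b). Decode $y$ as the label $v_H$ of $z=4Hy$. Bounds (7) and (8) give (a). Steps 5 and 6 give (c) with $c_0=1/(2C_0)$. ∎

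### B.3 Embedding into a LoRA Objective

Let $R\ge9$ satisfy $H\sqrt P\le R^2$. Let $\eta\le\min\{1/2,c_0\}$ be a small universal constant. For $X\in\mathbb R^{(d+1)\times(d+1)}$, put $x=X_{11}$. When $x>0$, write

$$X=x\begin{pmatrix}1&\eta y'^\top\\ \eta y&\eta Z\end{pmatrix}.$$

Fix a smooth nonincreasing $\varphi_0$ with derivative supported in $[-1,4]$, such that $\varphi_0(0)=0$, $\varphi_0(2)=-1/2$ and $\varphi_0(4)=-3$. Define

$$\varphi(x)=\big(1-\theta(\tfrac x{2R})\big)\Big[\varphi_0(x)-\theta(x)\sqrt{x_+/R}\Big]+4\theta(\tfrac x{2R}),$$

$$F^\circ(X)=\varphi(x)+9\theta(x)\big[\theta(\|y\|)+\theta(\|y'\|)+\theta(\|Z\|)\big]+\theta(\tfrac xR)\big[f(y)+f(y')-2\big].$$

For $x\le1$ this means $F^\circ=\varphi(x)$. Decompose $F^\circ=\Phi_0+\frac1P\sum_{j\ge1}\Phi_j$, where $\Phi_j=\theta(x/R)[f_j(y)+f_j(y')]$ for $j\ge1$. The remainder $\Phi_0$ does not depend on the pointers. Let $J^\circ(V)=F^\circ(BA)$.

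**Lemma B.3 (The normalized instance).**

*(a) $\|\nabla^2\Phi_j\|\le C$ for all $j$, and $\|\nabla\Phi_j\|\le C\Sigma/R$ for $j\ge1$.*

*(b) $F^\circ\ge-9$, $F^\circ(0)=0$ and $F^\circ(4e_1e_1^\top)\le-3$.*

*(c) If $J^\circ(V)\le-1$ and $\|\nabla J^\circ(V)\|^2<1/(4r^2R)$, then $y$ or $y'$, computed from $BA$, decodes to $v_H^*$.*

*Proof.* **Step 1: verify regularity.** The terms depending only on $x$ have bounded second derivatives. Every other term has the form $\theta(x/a)\,k(X'/(\eta x))$. Here $a\in\{1,R\}$, $X'$ is a block of $X$, and $k$ is constant outside the ball of radius $4$. Where $x\ge a$ and the argument lies in that ball, the map $X\mapsto X'/(\eta x)$ has first derivative $O(1/a)$ and second derivative $O(1/a^2)$.

By their compact support, each $f_j$ and its gradient are bounded by a constant times the bound on the next derivative. The chain rule, Lemma B.2(a) and $H\sqrt P\le R^2$ now give (a).

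Part (b) follows because $\varphi\ge-5$ and the last term of $F^\circ$ lies in $[-4,0]$.

**Step 2: locate the sublevel set.** If $x\le2$, then $F^\circ\ge-\frac12-\sqrt{2/9}>-1$. If $x\ge4R$, then $F^\circ\ge0$. The same holds if $x\ge2$ and one of $\|y\|,\|y'\|,\|Z\|$ is at least $2$. Thus $F^\circ(X)\le-1$ implies

$$2<x<4R,\qquad\|y\|,\|y'\|,\|Z\|<2,\qquad\|X\|\le2x.$$

Write $G=\nabla F^\circ(X)$.

**Step 3: exclude $x\le2R$.** Scaling $X$ leaves $y,y',Z$ unchanged. Since $f(y)+f(y')-2\le0$,

$$\langle G,X\rangle\le x\varphi'(x)\le-\tfrac12\sqrt{x/R}.$$

Lemma A.2 gives $\|\nabla J^\circ\|^2\ge1/(4r^2R)$, contrary to the hypothesis.

**Step 4: treat $2R<x<4R$.** Suppose neither $y$ nor $y'$ decodes to $v_H^*$. The lower-left block of $G$ is

$$G_{21}=\frac1{\eta x}\Big[\nabla f(y)+9\theta'(\|y\|)\frac y{\|y\|}\Big].$$

Lemma B.2(c) gives $\|G_{21}\|\ge c_0/(\eta x)$, and the same bound holds for the row $G_{12}$. Also $\|G_{22}\|\le9\sup\theta'/(\eta x)$. Hence $\|G_{22}\|\le C''\min\{\|G_{21}\|,\|G_{12}\|\}$, with $C''$ independent of $\eta$.

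The lower-right block of $GX^\top G$ is

$$x\big[G_{21}G_{12}+\eta G_{21}y^\top G_{22}+\eta G_{22}y'G_{12}+\eta G_{22}Z^\top G_{22}\big].$$

Choose $\eta$ so that $4\eta C''+2\eta(C'')^2\le1/2$. This block then has norm at least $\frac x2\|G_{21}\|\|G_{12}\|$. Lemma A.2 gives

$$\|\nabla J^\circ\|^2\ge\frac{c_0^2}{\eta^2x}\ge\frac1{4R},$$

which is again a contradiction. ∎

### B.4 Parameter Selection and Round Count

*Proof of Theorem 4.1.* **Step 1: define the clients.** Put

$$D=\Delta/9,\qquad x_0=\sqrt{C_1D/\delta},\qquad R=\frac{D^2}{5r^2x_0\epsilon^2}.$$

For even $P\le N$, divide the clients into $P$ groups with sizes $N_j$ differing by at most one. Give each client $i$ in group $j$ the loss

$$F_i(X)=D\Big[\Phi_0+\frac N{PN_j}\Phi_j\Big](X/x_0).$$

The multiplier $N/(PN_j)$ is at most $2$, and $F(X)=DF^\circ(X/x_0)$. For a large universal $C_1$, Lemma B.3(a) makes every $F_i$ $(\delta/2)$-smooth. This verifies Assumption 3.1 and $\delta_i\le\delta$. The same lemma gives

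$$\|\nabla F_i-\nabla F\|\le C_2\sqrt{\delta\Delta}\,\Sigma/R.\tag{13}$$

Take $F_\star=-\Delta$. Let $B^0$ and $A^0$ have $(1,1)$ entry $2\sqrt{x_0}$ and zeros elsewhere. Then $\|V^0\|^2=8x_0$, $J(0)=0$ and $J(V^0)\le-3D$. Assumption 3.2 holds, and every $\epsilon$-solution has $J\le-3D+9D/5\le-D$.

**Step 2: meet the heterogeneity bound.** Put $\tilde\zeta=\zeta/(2C_2\sqrt{\delta\Delta})$. Take $\epsilon$ small enough that

$$R\ge\max\{9,\ 2/\tilde\zeta,\ 2/\tilde\zeta^3\},\qquad\tilde\zeta R+\tilde\zeta^{-2}\le R^2/2.$$

These conditions do not involve $N$, $M$ or $\mathsf b$. For any even $P$ with $2\le P\le\min\{N,\tilde\zeta^2R^2/2\}$, choose

$$\lambda=\Big\lceil\frac1{\tilde\zeta^2\sqrt P}\Big\rceil,\qquad H=\lambda\Big\lfloor\frac{R^2}{\lambda\sqrt P}\Big\rfloor.$$

Since $\lambda\sqrt P\le\sqrt P+\tilde\zeta^{-2}\le R^2/2$, we have $H\ge2$ and $R^2/2\le H\sqrt P\le R^2$. Furthermore,

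$$H/\lambda\le\tilde\zeta^2R^2,\qquad P\lambda\le P+\sqrt P/\tilde\zeta^2\le\tilde\zeta^2R^2.$$

Thus $\Sigma\le2\tilde\zeta R$, and (13) verifies Assumption 3.3.

**Step 3: simulate the protocol.** Let $q$ be the least power of two that is at least $6\cdot2^{PH}H^2PN\mathsf b$. Since $P,H=O(\epsilon^{-4})$, Lemma B.2 gives the stated dimension.

Player $j$ can simulate every client in group $j$. Once the randomness is fixed, the server's actions are determined by the board. A federated round therefore takes at most $\min\{M,P\}$ turns of $N\mathsf b$ bits.

We have $J(V)=DJ^\circ(V/\sqrt{x_0})$. On the event in (1), the rescaled output satisfies $J^\circ\le-1$ and $\|\nabla J^\circ\|^2\le1/(5r^2R)$. By Lemma B.3(c), one of its two decoded leaves is $v_H^*$. Lemma B.1 bounds the probability of this by $2\cdot\frac16$, provided the number of rounds is at most

$$\frac{H-1}2\max\Big\{1,\frac PM\Big\}.$$

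This threshold is at least $\frac{R^2}8\max\{P^{-1/2},\sqrt P/M\}$.

**Step 4: choose the number of groups.** Take the better of $P=2$ and the largest admissible even $P$. The threshold is then at least a universal constant times

$$R^2\Big(1+\frac{\min\{\sqrt N,\tilde\zeta R\}}M\Big).$$

Finally, $R^2=\Theta_r(\delta\Delta^3/\epsilon^4)$ and $\tilde\zeta R=\Theta_r(\zeta\Delta/\epsilon^2)$. ∎

## C Proof of the Guarantee for FedTrackLoRA

### C.1 Factor-Norm Control

Each iteration moves at most $s$, and $Ts=8\Delta/\epsilon$. Every server or local iterate therefore has norm at most $\|V^0\|+Ts\le\rho$.

Smoothness and Assumption 3.2 give $\|\nabla F(B^0A^0)\|\le\sqrt{2L\Delta}$. Hence $\|\nabla F(0)\|\le\sqrt{2L\Delta}+L\rho^2/2$. By Lemma A.1, $J$ is $\ell$-smooth on the ball of radius $\rho$.

Let $Z_i=\nabla J_i-\nabla J$. Applying the lemma to $F_i-F$ shows that $Z_i$ is Lipschitz on this ball with constant $\mu_i=\|\nabla F_i(0)-\nabla F(0)\|+2\delta_i\rho^2$. Moreover,

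$$\frac1N\sum_i\mu_i^2\le\mu^2,\qquad\frac1N\sum_i\|Z_i(V)\|^2\le\zeta^2\|V\|^2.$$

Writing $\zeta_0=\zeta\|V^0\|$, the choice (2) gives

$$\ell s/K\le\tau,\qquad\bar\kappa\mu s\le\tau,\qquad\zeta_0^2/T\le\tau^2.\tag{14}$$

### C.2 Tracking Error

Let $e^t=g^t-\nabla J(V^t)$, and let $Y_i^t$ be the state after local round $t$. Define

$$E_t=\mathbb E\|e^t\|^2,\qquad W_t=\frac1N\sum_i\mathbb E\|Y_i^t-Z_i(V^t)\|^2.$$

For the sequences $E,W,\gamma,\xi$, a bar denotes the average over $0\le t<T$.

**Lemma C.1 (Tracking error).** *$\bar E\le37\tau^2$. This holds for any iterates with $\|V^{t+1}-V^t\|\le s$, provided $V^{t+1}$ is determined before $S_t'$ is drawn.*

*Proof.* **Step 1: bound the server error.** The mean of $M$ uniform samples without replacement has variance at most $1/M$ times the population second moment. The initial rounds therefore give $E_0\le\beta\zeta_0^2/M$. The tracking update can be written as

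$$e^{t+1}=(1-\beta)e^t+\frac1M\sum_{i\in S_t'}w_i-\frac1N\sum_iw_i,$$

$$w_i=Z_i(V^{t+1})-Z_i(V^t)+\beta\big(Z_i(V^t)-Y_i^t\big).$$

The sampling error has conditional mean zero, so

$$E_{t+1}\le(1-\beta)E_t+\frac2M(\mu^2s^2+\beta^2W_t).$$

Summing gives

$$\bar E\le\frac{\zeta_0^2}T+\frac{2\mu^2s^2}{M\beta}+\frac{2\beta}M\bar W.\tag{15}$$

**Step 2: treat the stateless mode.** Here $W_t\le\zeta^2\rho^2=\nu^2\tau^2$. Also $\beta\nu^2\le M$ and $1/(M\beta)\le\bar\kappa^2$. Equations (14) and (15) give $\bar E\le5\tau^2$.

**Step 3: treat the stateful mode.** Let $p=M/N$. A state refreshed at time $t$ equals $Z_i(V^t)-e^t$, and $S_t$ is independent of the preceding history. Thus $W_0\le\zeta_0^2$. Young's inequality gives

$$\begin{aligned}W_{t+1}&\le pE_{t+1}+(1-p)\big[(1+p/2)W_t+(1+2/p)\mu^2s^2\big]\\&\le pE_{t+1}+(1-p/2)W_t+2\mu^2s^2/p.\end{aligned}$$

Therefore $\bar W\le2\zeta_0^2/(pT)+2\bar E+4\mu^2s^2/p^2$. Substituting into (15) with $\beta=p/8$ yields

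$$\bar E\le\frac{3\zeta_0^2}{2T}+\frac{17N\mu^2s^2}{M^2}+\frac{\bar E}2.$$

Since $\sqrt N/M\le\bar\kappa$, (14) gives $\bar E\le37\tau^2$. ∎

### C.3 Descent and Convergence

*Proof of Theorem 5.1.* **Step 1: bound the local directions.** Put $\xi_t=\|e^t\|+\mu_{i_t}s$. At every local step,

$$\|d_k-\nabla J(U_k)\|=\|Z_{i_t}(U_k)-Z_{i_t}(V^t)+e^t\|\le\xi_t.$$

The client $i_t$ is uniform on $[N]$. Lemma C.1, (14) and Minkowski's inequality give

$$\Big(\frac1T\sum_t\mathbb E\xi_t^2\Big)^{1/2}\le(\sqrt{37}+1)\tau<7.1\tau.\tag{16}$$

**Step 2: sum the descent inequalities.** Smoothness on the ball and (14) imply

$$J(U_{k+1})\le J(U_k)-\frac sK\big(\|d_k\|-\xi_t-\tau/2\big).\tag{17}$$

This also holds when $d_k=0$. Sum over all local steps and use Assumption 3.2. On every sample path,

$$\bar\gamma\le\frac\Delta{Ts}+\bar\xi+\frac\tau2=\frac\epsilon8+\bar\xi+\frac\tau2.$$

**Step 3: bound the output.** At least $T/2$ of the values $\gamma_t$ are no smaller than $\gamma_{\hat t}$, so $\gamma_{\hat t}\le2\bar\gamma$. Hence

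$$\|\nabla J(\widehat V)\|\le\epsilon/4+\tau+2\bar\xi+\xi_{\hat t}.$$

Conditional on the run, each index is selected with probability at most $2/T$. By (16),

$$\big(\mathbb E\|\nabla J(\widehat V)\|^2\big)^{1/2}\le\epsilon/4+\tau+(2+\sqrt2)\,7.1\tau<\epsilon/3.$$

By (17), the increase of $J$ along any portion of the trajectory is at most $Ts(\bar\xi+\tau/2)$. This has expectation at most $7.6\,Ts\tau<\Delta/50$, which proves (4). Markov's inequality bounds the probability of failing to be an $\epsilon$-solution by $1/9+1/10<1/4$.

**Step 4: count the rounds.** The algorithm uses $2T+\lceil1/\beta\rceil$ rounds. We have $\bar\kappa\le C\kappa$. The condition $\epsilon^4\le L\Delta^3$ gives $\ell\le CL\Delta^2/\epsilon^2$. Finally,

$$1/\beta\le1+8\nu^2/M\le1+C\kappa\zeta\Delta/\epsilon^2.$$

Substituting these bounds into (2) proves (3). ∎

### C.4 Finite Precision

Send each returned point as a displacement from $V^t$. Round the entries of every upload toward zero, with error at most $\varepsilon'$ in norm. Displacements still have norm at most $s$.

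Clients retain their unrounded states, so the server's copy of $\bar Y$ is off by at most $T\varepsilon'$. Given the iterates and samples, the recursion for $(g,Y_1,\dots,Y_N)$ is affine. It amplifies the largest perturbation by a factor of at most $2$ per iteration. The computed $g^t$ therefore differs by at most $2^{T+1}(T+1)\varepsilon'$ from the exact estimator along the same iterates, to which Lemma C.1 applies.

Rounding a returned point changes $J$ and $\nabla J$ by $O(\varepsilon')$, and rounding $\gamma_t$ changes it by at most $\varepsilon'$. The final inequalities in Step 3 have fixed positive slack. Thus (4) holds for some $\varepsilon'>0$ independent of $m$ and $n$.

All uploaded quantities also have norms bounded independently of $m$ and $n$. Each message therefore needs $O((m+n)\log(m+n))$ bits, with a constant depending on the other parameters. This places FedTrackLoRA in the protocol class of Corollary 5.2.
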